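\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\EXPTIME}{\textsf{EXPTIME}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Heaven}{\texttt{Heaven}}
\newcommand{\Hell}{\texttt{Hell}}
\newcommand{\Ready}{\texttt{Ready}}
\newcommand{\Coin}[1]{\texttt{Coin}_{#1}}
\newcommand{\shuffle}{\texttt{shuffle}}
\newcommand{\go}{\texttt{go}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\Start}{\mathbf{Start}}
\newcommand{\End}{\mathbf{End}}
\DeclareMathOperator{\dom}{dom}

\title{A Short Proof that Controlling a Random Population\\ is \EXPTIME-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bertrand et al.~\cite{BDGGG} ask whether a controller who sends the same action
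to $n$ copies of a finite system can bring all of them to a target, whatever
$n$ is. For copies that move at random, and a target that must be reached with
probability one, Mascle, Shirmohammadi and Totzke~\cite{MST} proved this problem
\EXPTIME-hard. It was later shown to be decidable~\cite{CFO} and
\EXPTIME-complete~\cite{GMT}, with the lower bound taken from~\cite{MST}.
That proof simulates Countdown Games using two binary counters, a gadget that
schedules the actions, and error actions for faulty initializations.

We prove the same lower bound without any of these, by a direct reduction from
alternating polynomial space. The system we construct consists of an encoding of
the machine and five further states, and its transitions fit in a table with
three rows.
\end{abstract}

\section{Definitions}

\paragraph{Population Control.}
We keep the setting and terminology of~\cite{MST}. A Markov decision process
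(MDP) $\M=(Q,\Sigma,\delta)$ has finitely many states $Q$, finitely many actions
$\Sigma$, and a distribution $\delta(q,a)$ on $Q$ for each state $q$ and action
$a$. It comes with an initial and a final state.

The product $\M^{(n)}$ runs $n$ copies of $\M$, called \emph{components}.
A \emph{configuration} is a vector in $Q^n$, and a component \emph{marks} the
state it occupies. In each step the controller chooses one action $a$, and each
component moves independently from its state $q$ according to $\delta(q,a)$.
A \emph{strategy} maps configurations to actions.\footnote{Allowing memory or
randomization changes nothing below. The strategy we construct needs neither,
and the converse argument can be read with histories in place of configurations.}
In $\Start$ every component marks the initial state, and in $\End$ every
component marks the final state. We say that $\M^{(n)}$ \emph{can be
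synchronized} if some strategy leads from $\Start$ to $\End$ with probability
one. \textsc{PopulationControl} is the problem of deciding, given $\M$, whether
this holds for all $n\in\mathbb{N}$.

\paragraph{Alternating Machines.}
We use alternating Turing machines in the usual normal form with one tape and
two transition functions (cf.~\cite[Section~5.3]{AB}). A machine $\A$ has a tape
alphabet $\Gamma$ and a set of states $S$, which contains one final state
$\acc$. Every other state is either \emph{existential} or \emph{universal}, and
rejection is modelled by looping. The transition functions are
\[
  t_0,t_1\colon (S\setminus\{\acc\})\times\Gamma\to S\times\Gamma\times\{-1,0,1\}.
\]
The tape has cells $[m]=\{1,\dots,m\}$, and a head that would leave it stays
where it is. A \emph{snapshot} consists of a state, a head position and a tape
content in $\Gamma^m$. It is called final, existential or universal according to
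its state. A non-final snapshot $C$ has successors $C^0$ and $C^1$, given by
$t_0$ and $t_1$. The \emph{accepting} snapshots form the least set that contains
all final snapshots, all existential ones with a successor in the set, and all
universal ones with both successors in the set.

The only result we rely on is that alternating polynomial space equals \EXPTIME,
in the following form.

\begin{proposition}[Chandra, Kozen and Stockmeyer~\cite{CKS}]\label{prop:cks}
Given $\A$ and a snapshot $C_0$ whose $m$ cells are written out in full, it is
\EXPTIME-hard to decide whether $C_0$ is accepting.
\end{proposition}

A \emph{trap} is a set of non-final snapshots that contains both successors of
each of its existential members and at least one successor of each of its
universal members. The non-accepting snapshots form a trap. Conversely, the
complement of a trap is closed under the three rules for acceptance, so it
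contains every accepting snapshot. Thus \emph{a snapshot is non-accepting iff it
lies in a trap}.

\section{The Reduction}

Given $\A$ and $C_0$, we build an MDP $\M$ that is a positive instance exactly
when $C_0$ is \emph{not} accepting. The controller singles out one component to
serve as a coin, and the others are then scattered over the states that encode
$C_0$. From then on she must keep the machine away from $\acc$, making the
universal choices herself while the coin makes the existential ones. At every
step the coin may drop into the target. Only when it has done so can she start
over with the remaining components.

Three ingredients are borrowed. Isolating one component by repeated attempts,
where two would risk a fatal split, is the idea behind the waiting gadget
of~\cite{MST}; see also \cite[Example~3]{CFO}. Components that store the
snapshot of an alternating machine are used for the adversarial problem in
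\cite[Theorem~6.1]{BDGGG}. Ending a play with a fixed probability at each step
is the classical device of stopping games~\cite{Shapley}.

The saving comes from asking the controller only to \emph{survive} the
simulation. There is no outcome to verify at the end. An incompletely marked
tape only makes more actions safe, so it needs no error actions. Nor can she
wait for such a tape, which is the obstacle noted in~\cite{MST} to reusing the
construction of~\cite{BDGGG}: she commits to the coin before she sees how the
tape is filled.

\paragraph{Tape.}
Let $X$ be the disjoint union of $S\times[m]$ and $[m]\times\Gamma$. We identify
the snapshot with state $s$, head position $i$ and content $w$ with the set
\[
  \{(s,i)\}\cup\{(j,w_j) : j\in[m]\}\subseteq X,
\]
which has $m+1$ elements. Take $s\neq\acc$, $i\in[m]$, $a\in\Gamma$ and
$b\in\{0,1\}$. Suppose that $t_b(s,a)$ enters state $s'$, writes $a'$, and moves
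the head from $i$ to $i'$. Define the partial map $f_{s,i,a,b}$ on $X$ by
\[
  (s,i)\mapsto(s',i'),\qquad (i,a)\mapsto(i,a'),\qquad
  (j,z)\mapsto(j,z)\quad\text{for } j\in[m]\setminus\{i\},\ z\in\Gamma,
\]
leaving it undefined elsewhere. It is defined on all of a snapshot $C$ iff $C$
has state $s$ and reads $a$ at position $i$, and in that case it maps $C$ onto
$C^b$.

For $c\in\{0,1\}$, let $F_c$ consist of those maps $f_{s,i,a,b}$ for which $s$
is universal or $b=c$. The maps in $F_c$ that are defined on all of $C$ yield
just $C^c$ if $C$ is existential, and both $C^0$ and $C^1$ if $C$ is universal.
If $C$ is final there are no such maps. Hence a set $R$ of snapshots is a trap
iff
\begin{equation}\label{eq:trap}\tag{$*$}
  \text{for all $C\in R$ and $c\in\{0,1\}$, some $f\in F_c$ has
  $C\subseteq\dom f$ and $f(C)\in R$.}
\end{equation}

\paragraph{States and Actions.}
The MDP $\M$ has the states in $X$, the initial state $\Ready$, two \emph{coin
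states} $\Coin0$ and $\Coin1$, and two absorbing states $\Heaven$ and $\Hell$.
Its final state is $\Heaven$. The actions are $\shuffle$, $\go$, and all pairs
$(c,f)$ with $c\in\{0,1\}$ and $f\in F_c$. A component moves to a uniformly
random element of the set given in the following table.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\toprule
           & from $x\in X$             & from $\Ready$       & from $\Coin{e}$\\
\midrule
$\shuffle$ & $X\cup\{\Ready\}$         & $X\cup\{\Ready\}$   & --\\
$\go$      & $C_0$                     & $\{\Coin0,\Coin1\}$ & --\\
$(c,f)$    & $\{f(x)\}$ if $x\in\dom f$ & --                 & $\{\Coin0,\Coin1,\Heaven\}$ if $e=c$\\
\bottomrule
\end{tabular}
\end{center}
Where there is a dash or the side condition fails, the component moves to
$\Hell$. An action is \emph{safe} in a configuration if it sends no component to
$\Hell$. Note that no action is safe when both coin states are marked.

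\begin{lemma}\label{lem:main}
$\M^{(n)}$ can be synchronized for all $n\in\mathbb{N}$ iff $C_0$ is not
accepting.
\end{lemma}

\begin{proof}
Suppose that $C_0$ lies in a trap $R$, and fix $n$. The controller keeps the
play within the following two kinds of configuration, the first of which
includes $\Start$.
\begin{enumerate}
\item \emph{All components are in $X\cup\{\Ready,\Heaven\}$.}
  She plays $\go$ if exactly one component marks $\Ready$, and $\shuffle$
  otherwise. After $\shuffle$ the configuration is again of the first kind.
  After $\go$ it is of the second kind, with $C=C_0$.
\item \emph{One component marks some $\Coin{c}$, and all others are in
  $C\cup\{\Heaven\}$ for some $C\in R$.}
  She picks such a $C$, takes $f\in F_c$ from~\eqref{eq:trap}, and plays
  $(c,f)$. The other components are then in $f(C)\cup\{\Heaven\}$, where
  $f(C)\in R$. The new configuration is of the first kind if the coin component
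  moves to $\Heaven$, and of the second kind otherwise.
\end{enumerate}
In a configuration of the first kind other than $\End$, each $\shuffle$ leaves
exactly one component on $\Ready$ with probability at least $(|X|+1)^{-n}$. So
$\go$ is almost surely played. Each subsequent step sends the coin component to
$\Heaven$ with probability $1/3$, so it almost surely gets there. After $n$ such
rounds the configuration is $\End$.

\medskip
For the converse, suppose that a strategy $\sigma$ synchronizes $\M^{(m+2)}$.
Call a configuration \emph{reachable} if $\sigma$ visits it with positive
probability from $\Start$. As $\Heaven$ and $\Hell$ are absorbing, no reachable
configuration marks $\Hell$, and $\sigma$ plays a safe action in each of them.
Let $R$ be the set of snapshots $C$ such that, for each $c\in\{0,1\}$, some
reachable configuration marks $\Coin{c}$ and all states in $C$. It suffices to
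show that $R$ contains $C_0$ and satisfies~\eqref{eq:trap}.

Since $\Heaven$ is entered only from the coin states, some path of positive
probability from $\Start$ marks a coin state. Consider the first step at which
it does. Just before this step, all $m+2$ components are in $X\cup\{\Ready\}$,
at least one marks $\Ready$, and $\sigma$ plays $\go$. If two of them marked
$\Ready$, then $\go$ could mark both coin states, giving a reachable
configuration with no safe action. So exactly one marks $\Ready$, and the other
$m+1=|C_0|$ are in $X$. For either $c$, with positive probability $\go$ sends
the former to $\Coin{c}$ and the latter to distinct states of $C_0$. Hence
$C_0\in R$.

Now let $C\in R$ and $c\in\{0,1\}$, and take a reachable configuration that
marks $\Coin{c}$ and all of $C$. The action that $\sigma$ plays there is safe,
so it is a pair $(c,f)$ with $f\in F_c$ and $C\subseteq\dom f$. The next
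configuration marks all of the snapshot $f(C)$, and it marks each of $\Coin0$
and $\Coin1$ with positive probability. Hence $f(C)\in R$, which
proves~\eqref{eq:trap}.
\end{proof}

The MDP $\M$ has $m(|S|+|\Gamma|)+5$ states and at most $4m|S||\Gamma|+2$
actions, and it can be computed in polynomial time. Since \EXPTIME\ is closed
under complement, Proposition~\ref{prop:cks} and Lemma~\ref{lem:main} give the
result of~\cite{MST}.

\begin{theorem}
\textsc{PopulationControl} is \EXPTIME-hard.
\end{theorem}

\end{document}
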